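# THE SMOOTHED COMPLEXITY OF LEMKE'S ALGORITHM FOR MONOTONE COMPLEMENTARITY AND SPATIAL EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We bound the expected number of pivots made by Lemke's algorithm, with the covering vector of ones, on a randomly perturbed linear complementarity problem of order $N$ whose matrix is positive semidefinite but not necessarily symmetric. Suppose that the data are normalized and that Gaussian noise of standard deviation $\sigma\le N^{-1/2}$ is added to the constant vector and, skew-symmetrically, to the matrix. Then the expectation is $O(N^{5/4}/\sigma)$. For normalized linear programs in canonical form with all coefficients perturbed, the same bound holds for Dantzig's self-dual simplex method up to a factor $\sqrt{\log(N/\sigma)}$. When only the constant vector is perturbed, we obtain a bound in terms of the rank of the matrix for the instances having a solution below a prescribed size, and we show that this restriction cannot be dropped. The last result applies to multi-commodity transshipment models with Gaussian transportation costs.

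**Key Words.** Lemke's algorithm, Linear complementarity, Smoothed analysis, Self-dual simplex method, Spatial equilibrium.

## 1. INTRODUCTION

Spatial equilibrium models with linear supply and demand lead to linear complementarity problems with one variable for each route and commodity. Pang [15] judged these problems too large for a direct application of Lemke's algorithm [12]. He split them by commodity and solved the pieces by a parametric pivoting method [16]. His experiments with random data needed remarkably few pivots: 377, for example, on a single-commodity problem with 14,280 routes. He also noted that fewer routes carry flow than there are regions. Worst-case theory does not explain such counts, since complementary pivoting can take exponentially many steps even for positive definite matrices [9, 14].

Our purpose is to prove that a little randomness makes Lemke's algorithm polynomial on the whole monotone class. We treat the unmodified algorithm with the covering vector of ones, in three settings.

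In the first, the matrix is fixed and the constant vector is Gaussian. On instances having a solution of size less than $R$, the bound is essentially the rank of the matrix times $\sqrt R$, divided by the noise level (Theorem 4). In the transshipment model the rank is less than the number of regions times the number of commodities (Theorem 5).

In the second, the data are normalized and the matrix also receives skew-symmetric Gaussian noise, which preserves monotonicity. For a common noise level $\sigma\le N^{-1/2}$, the expected number of pivots is $O(N^{5/4}/\sigma)$. No assumption is made on feasibility, conditioning or the size of a solution (Theorem 8).

In the third, we perturb the coefficients of a normalized linear program, for which Lemke's algorithm is the self-dual simplex method [8]. We obtain the same bound up to a logarithmic factor. For independent standard normal coefficients the bound is $O(N^{3/2}\log^{3/4}N)$, where $N$ counts variables and constraints (Theorem 10).

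The average behavior of the self-dual method with the vector of ones was studied by Smale [17] and Megiddo [13]. Their estimates are not polynomial when both dimensions grow. Adler and Megiddo [1] and Todd [20] obtained quadratic bounds by changing to a lexicographic covering vector.

Smoothed analysis was introduced by Spielman and Teng [18] for a shadow vertex simplex method and was sharpened in [7, 10, 3]. Bach and Huiberts [3] obtain $O(\sigma^{-1/2}l^{11/4}\log^{7/4}k)$ pivots for a randomized method with $l$ free variables and $k$ constraints. Their model leaves the objective unperturbed, and their bound is better when $k$ is much larger than $l$ or $\sigma$ is very small. Ours is smaller when $k$ and $l$ are comparable and $\sigma\ge N^{-3}$. Linear programs with a fixed matrix and a perturbed right-hand side are treated in [11, 2]. For bimatrix games, a polynomial smoothed bound for complementary pivoting would imply PPAD $\subseteq$ RP [4]. We know of no earlier polynomial smoothed bound for Lemke's algorithm on monotone problems.

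Our proof rests on an inequality among four entries of the tableau. It says that the artificial variable and the size of the solution cannot both move slowly near a pivot. This takes the place of the trade-off between edge lengths and angles of a shadow polygon used in [10, 3]. We estimate the four entries by translating each complementary cone into itself, a device related to those in [6, 19]. A projective change of variables then removes the dependence on the size of the solution.

## 2. THE MODELS AND THE ALGORITHM

The linear complementarity problem is to find $z\in\mathbb R^N$ such that

$$w=q+Mz\ge0,\qquad z\ge0,\qquad z^Tw=0. \tag{2.1}$$

We call $M$ *monotone* if $z^TMz\ge0$ for all $z$. We write $e$ for a vector of ones, $e_S$ for the indicator vector of a set $S$, $|x|$ for the Euclidean norm and $\|M\|$ for the spectral norm. Constants in $O(\cdot)$ are absolute, and $N\ge2$.

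Two special cases concern us. In the *transshipment model* [15, (2.3)], $m$ commodities are shipped among $n$ regions, $z$ is the vector of flows, and

$$q=c+P^Ta,\qquad M=P^TBP. \tag{2.2}$$

Here $c$ lists the transportation costs, $a$ lists the prices in the absence of trade, and $P$ is the multi-commodity node-arc incidence matrix. The block diagonal matrix $B$ contains the regional price slopes. If $B$ is monotone, so is $M$.

The *linear program* of minimizing $c^Tx$ subject to $Ax+b\ge0$, $x\ge0$, where $A$ is $k$ by $l$, corresponds to $N=k+l$ and

$$z=\begin{pmatrix}x\\y\end{pmatrix},\quad w=\begin{pmatrix}u\\v\end{pmatrix},\quad q=\begin{pmatrix}c\\b\end{pmatrix},\quad M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}. \tag{2.3}$$

A *path point* is a pair $(\tau,z)$, with $\tau$ real, such that

$$w=q+\tau e+Mz\ge0,\qquad z\ge0,\qquad z^Tw=0. \tag{2.4}$$

Its *size* is $s=e^Tz$. It is a *vertex* if $z_i=w_i=0$ for some $i$. The *edge* $E_S$ consists of the path points with $z_i>0$ for $i\in S$ and $w_i>0$ for $i\notin S$.

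The data are *generic* if $q$ is not a linear combination of fewer than $N$ columns of $(I,-M,-e)$. This holds almost surely whenever $q$ has a density given $M$. For generic data, every nonempty edge is an open interval of a line. At a vertex, exactly one index $i$ has $z_i=w_i=0$, and the columns of the nonzero variables, $\tau$ included, form a basis. If $S$ is the support of $z$ there, raising $w_i$ leads into $E_S$ and raising $z_i$ leads into $E_{S\cup\{i\}}$.

For $0<R\le\infty$, let $V_R$ be the set of vertices with $\tau>0$ and $0<s<R$. Unless $q\ge0$, Lemke's algorithm pivots to the vertex with $z=0$ and then follows edges without repeating a vertex. It stops at $\tau=0$ or on a ray. For monotone $M$, a ray proves that (2.1) is infeasible; see [5, Section 4.4]. For generic data, the number $\Pi$ of pivots therefore satisfies

$$\Pi\le 2+|V_\infty|. \tag{2.5}$$

Throughout we put $T=\max\{0,-q_1,\dots,-q_N\}$.

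## 3. THREE LEMMAS

**Lemma 1.** *Let $M$ be monotone.*

*(i) Any two path points satisfy $(\tau-\tau')(s-s')\le0$. The inequality is strict if they lie on different edges.*

*(ii) A path point with $z\ne0$ has $\tau\le T$.*

*(iii) If (2.1) has a solution of size less than $R$, then $V_\infty=V_R$.*

**Proof.** Subtracting the two equations (2.4) and multiplying by $z-z'$ gives

$$(\tau-\tau')(s-s')=-z^Tw'-z'^Tw-(z-z')^TM(z-z').$$

On different edges we have $z^Tw'+z'^Tw>0$. This proves (i). Part (ii) follows from $0=z^Tw\ge z^T(q+\tau e)$. For (iii), apply (i) with $\tau'=0$. Q.E.D.

In particular, different edges have disjoint ranges of $\tau$ and disjoint ranges of $s$.

Now consider a vertex for generic data, with $z_i=w_i=0$. Let these two nonbasic variables take arbitrary real values, and keep the other nonbasic variables at zero. The linear equations in (2.4) give changes

$$\Delta\tau=\alpha z_i+\beta w_i,\qquad \Delta s=\gamma z_i+\delta w_i. \tag{3.1}$$

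This defines four coefficients at each vertex.

**Lemma 2.** *If $M$ is monotone, then $\sqrt{|\alpha\delta|}+\sqrt{|\beta\gamma|}\ge1$.*

**Proof.** For each $j\ne i$, one of $\Delta z_j$ and $\Delta w_j$ is zero. Hence

$$z_iw_i=\Delta z^T\Delta w=\Delta\tau\,\Delta s+\Delta z^TM\Delta z\ge\Delta\tau\,\Delta s.$$

The quadratic form

$$-\alpha\gamma z_i^2+(1-\alpha\delta-\beta\gamma)z_iw_i-\beta\delta w_i^2$$

is thus nonnegative, so $(1-\alpha\delta-\beta\gamma)^2\le4\alpha\beta\gamma\delta$. It follows that

$$1\le|\alpha\delta|+|\beta\gamma|+2\sqrt{|\alpha\beta\gamma\delta|}.$$

Q.E.D.

The coefficients in (3.1) measure how much length an edge loses when its ends are trimmed. We shall produce such trimming by changing the data, and the next lemma bounds the expected loss.

Let $\omega$ be a Gaussian vector with mean $\bar\omega$ and nonsingular covariance $\Sigma$. Put $\xi=\Sigma^{-1}(\omega-\bar\omega)$. For an affine vector field $F$, define

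$$F^*=\xi^TF(\omega)-\operatorname{div}F.$$

Limits in $\varepsilon$ are taken along a fixed sequence decreasing to zero.

**Lemma 3.** *For each $S$ in a finite family, let $\ell_S(\omega)\ge0$ be square integrable and let $F_S$ be an affine vector field. Put*

$$D_\varepsilon=\frac1\varepsilon\sum_S\big[\ell_S(\omega)-\ell_S(\omega+\varepsilon F_S(\omega))\big].$$

*Let $C$ be a constant and $Y\ge0$ a random variable. Suppose that, almost surely, $D_\varepsilon+C\ge0$ for all $\varepsilon$ below a fixed threshold, and $\liminf(D_\varepsilon+C)\ge Y$. Then*

$$\mathbb EY\le C+\mathbb E\sum_S\ell_S|F_S^*|.$$

**Proof.** For small $\varepsilon$, the vector $\omega+\varepsilon F_S(\omega)$ is a nondegenerate Gaussian vector. By the change of variables formula, its density relative to the law of $\omega$ is $1+\varepsilon F_S^*+o(\varepsilon)$ in $L^2$. Thus $\mathbb ED_\varepsilon$ tends to $-\mathbb E\sum_S\ell_SF_S^*$. Apply Fatou's lemma to $D_\varepsilon+C$. Q.E.D.

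## 4. A RANDOM CONSTANT VECTOR

**Theorem 4.** *Let $M$ be a fixed monotone matrix whose columns have norm at most $\mu$. Let $d$ be an integer with $\min\{N,1+\operatorname{rank}M\}\le d\le N$. Let $q$ be Gaussian with any mean and with covariance $\Sigma\succeq\sigma^2I$, where $\sigma>0$. Put $\bar T=(\mathbb ET^2)^{1/2}$. Then, for $0<R<\infty$,*

$$\mathbb E|V_R|\le\frac{4d}{\sigma}\sqrt{\ln(2N/d)\;\bar T\,(\mu R+\sigma)}. \tag{4.1}$$

*Consequently, if $\Omega_R$ is the event that (2.1) has a solution of size less than $R$, then $\mathbb E[\Pi\,1_{\Omega_R}]$ is at most 2 plus the right side of (4.1).*

**Proof.** If $E_S$ is nonempty, then the subvector $q_S$ lies in the span of a vector of ones and the columns of $M_{SS}$. Almost surely, therefore, every nonempty edge has $|S|\le d$.

For $S\ne\emptyset$, let $\ell_S$ be the length of $\tau(E_S)\cap(0,\infty)$, and let $\ell_S'$ be the length of $s(E_S)\cap(0,R)$. Lemma 1 gives

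$$\sum_S\ell_S\le T,\qquad \sum_S\ell_S'\le R. \tag{4.2}$$

Let $H(x)$ be the sum of the $d$ largest absolute entries of $x$. If $x$ is a centered Gaussian vector whose entries have variance at most $t^2$, Jensen's inequality yields

$$\exp\frac{\mathbb EH(x)^2}{4d^2t^2}\le\frac1d\sum_{i=1}^N\mathbb E\exp\frac{x_i^2}{4t^2}\le\frac{\sqrt2\,N}{d}.$$

We use Lemma 3 with $\omega=q$, so that $\xi$ has covariance at most $\sigma^{-2}I$. With $h=2d\sqrt{\ln(2N/d)}/\sigma$, we obtain

$$\|H(\xi)\|_{L^2}\le h,\qquad \|H(M^T\xi)\|_{L^2}\le\mu h. \tag{4.3}$$

First take $F_S=Me_S$. The map $(\tau,z)\mapsto(\tau,z+\varepsilon e_S)$ carries the edge $E_S$ for the vector $q+\varepsilon Me_S$ into the edge $E_S$ for $q$. Its image is the part on which $z_i>\varepsilon$ for all $i\in S$. The map preserves $\tau$ and raises $s$ by at most $\varepsilon d$.

At each vertex of $V_R$, with index $i$, the image misses the piece $0<z_i\le\varepsilon$ of the edge along which $z_i$ rises. For small $\varepsilon$ these pieces are disjoint and lie in the region $\tau>0$, $s<R$. On such a piece, $\tau$ varies by $\varepsilon|\alpha|$ and $s$ by $\varepsilon|\gamma|$. The only length that can be gained comes from image points with $R\le s<R+\varepsilon d$. By Lemma 1, these add at most $\varepsilon d$ to the sum of the $\ell_S'$.

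Lemma 3 thus applies to $\ell_S$ with $Y=\sum_{V_R}|\alpha|$ and $C=0$. It also applies to $\ell_S'$ with $Y=\sum_{V_R}|\gamma|$ and $C=d$. Since $|F_S^*|\le H(M^T\xi)$ when $|S|\le d$, (4.2) and (4.3) give

$$\mathbb E\sum_{V_R}|\alpha|\le\bar T\mu h,\qquad \mathbb E\sum_{V_R}|\gamma|\le R\mu h+d. \tag{4.4}$$

Next take $F_S=e_S$. The map $(\tau,z)\mapsto(\tau+\varepsilon,z)$ carries the edge $E_S$ for $q+\varepsilon e_S$ onto the part of the edge for $q$ on which $w_i>\varepsilon$ for all $i\notin S$. It preserves $s$ and keeps positive values of $\tau$ positive, so no length is gained. At each vertex of $V_R$ the piece $0<w_i\le\varepsilon$ is missed. Lemma 3 with $C=0$ gives

$$\mathbb E\sum_{V_R}|\beta|\le\bar Th,\qquad \mathbb E\sum_{V_R}|\delta|\le Rh. \tag{4.5}$$

Sum the inequality of Lemma 2 over $V_R$, take expectations and apply the Cauchy–Schwarz inequality. This yields

$$\mathbb E|V_R|\le\sqrt{\bar T\mu h\cdot Rh}+\sqrt{\bar Th\,(R\mu h+d)}.$$

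As $d\le\sigma h$, the right side is at most $2h\sqrt{\bar T(\mu R+\sigma)}$, which proves (4.1). The last assertion follows from (2.5) and Lemma 1(iii). Q.E.D.

In the transshipment model, the size of a solution is the total shipment. The number $T$ is the largest unit profit available on a route before any trade takes place.

**Theorem 5.** *In (2.2), let $B$ be monotone and let each region meet at most $D$ routes. Let the costs be independent Gaussian variables with arbitrary means and variance $\sigma^2$. Then*

$$\mathbb E[\Pi\,1_{\Omega_R}]\le2+\frac{4mn}{\sigma}\sqrt{\ln(2D)\;\bar T\,\big(2\sqrt D\,\|B\|R+\sigma\big)}.$$

**Proof.** The rank of $M$ is at most $m(n-1)$, so we may take $d=\min\{N,mn\}$. Since $N\le mnD/2$, we have $2N/d\le2D$. The columns of $P$ have norm $\sqrt2$, and $\|P\|^2\le2D$. Hence Theorem 4 applies with $\mu=2\sqrt D\,\|B\|$. Q.E.D.

The regional slope matrices may be asymmetric or singular. When $\|B\|$, $\bar T$ and $\sigma$ are bounded and $R=O(mn)$, the bound is

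$$O\big((mn)^{3/2}D^{1/4}\sqrt{\ln(2D)}/\sigma\big).$$

The restriction on the size of the solution cannot be removed from Theorem 4. The following example uses a triangular matrix, as in [14], to fold an interval repeatedly.

**Proposition 6.** *For $N=2k+1$ there are a positive definite matrix $M$, not necessarily symmetric, with columns of norm at most 1, and a vector $\bar q$ with $\|\bar q\|_\infty\le20$, such that $\Pi\ge2^k-1$ for every generic $q$ with $\|q-\bar q\|_\infty\le1/4$.*

**Proof.** Use variables $z_0$ and $z_j^+,z_j^-$ for $1\le j\le k$. Abbreviate $x_0=40z_0-20$ and $x_j=4(z_j^++z_j^-)-20$. With $\eta=q-\bar q$, let the equations in (2.4) be

$$w_0=z_0-1+\tau+\eta_0,\qquad w_j^\pm=z_j^\pm\mp x_{j-1}+\tau+\eta_j^\pm.$$

Their matrix $M_0$ is unit lower triangular. For each $\tau$ there is exactly one path point, namely

$$z_0=\max\{0,1-\tau-\eta_0\},\qquad z_j^\pm=\max\{0,\pm x_{j-1}-\tau-\eta_j^\pm\}.$$

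The algorithm follows this curve down to $\tau=0$.

We have $x_0\ge10$ at $\tau=0$ and $x_0\le-10$ at $\tau=1$. For $0\le\tau\le1$, the condition $|x_{j-1}|\ge10$ implies $x_j\ge10$, while $x_{j-1}=0$ implies $x_j\le-10$. By induction, $x_j$ is alternately at least 10 and at most $-10$ at $2^j+1$ successive points of $[0,1]$. Thus $x_k$ changes slope at least $2^k-1$ times, and each change occurs at a vertex.

Finally, multiplying $M_0$ on the right by a positive diagonal matrix $J$ does not alter the pivots. If the diagonal of $J$ increases fast enough, then $J^{-1/2}(M_0J)J^{-1/2}$ is close to the identity, so $M_0J$ is positive definite. Let $M$ be a small positive multiple of $M_0J$. Q.E.D.

## 5. A RANDOM MATRIX

We now let the matrix be random as well. The next proposition turns the entire path of one problem into a bounded part of the path of another.

**Proposition 7.** *Let $M$ be monotone, let $0<R<\infty$, and put*

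$$\tilde M=M-\frac{qe^T-eq^T}{R}.$$

*Then $\tilde M$ is monotone and $|V_\infty(q,M)|\le|V_R(q,\tilde M)|$.*

**Proof.** The two matrices have the same symmetric part. Given a path point $(\tau,z)$ for $(q,M)$, set

$$\theta=\frac1{1+s/R},\qquad \tilde z=\theta z,\qquad \tilde\tau=\theta\Big(\tau-\frac{q^Tz}{R}\Big).$$

Since $1-\theta s/R=\theta$, we have $q+\tilde\tau e+\tilde M\tilde z=\theta w$. Thus $(\tilde\tau,\tilde z)$ is a path point for $(q,\tilde M)$ with the same pattern of zeros. Its size $\theta s$ is less than $R$.

Complementarity gives $-q^Tz=\tau s+z^TMz\ge\tau s$, whence $\tilde\tau\ge\tau$. The correspondence is injective on $V_\infty$, because $\tilde z$ determines $z$, and a nonzero $z$ determines $\tau$. Q.E.D.

For the rest of the section, $q=\bar q+\sigma g$, where $g$ is a standard normal vector. The matrix receives independent noise of level $\rho$. We assume that

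$$\|\bar q\|_\infty\le1,\qquad 0<\sigma\le1,\qquad 0<\rho\le\min\{\sigma,N^{-1/2}\}, \tag{5.1}$$

and we put

$$R=\frac{\sqrt N\,\sigma}{\rho},\qquad L=1+\sigma\sqrt{\ln N}.$$

Then $R\ge\max\{\sqrt N,N\sigma\}$, and both $T$ and $\|q\|_\infty$ have $L^2$ norm $O(L)$.

**Theorem 8.** *Assume (5.1). Let $M=\bar M+\rho K$, where $\bar M$ is monotone with columns of norm at most 1, and $K$ is skew-symmetric with independent standard normal entries above the diagonal. Then*

$$\mathbb E\,\Pi=O\Big(N^{5/4}\sqrt{\frac{L}{\sigma\rho}}\Big).$$

*In particular, $\mathbb E\,\Pi=O(N^{5/4}/\sigma)$ if $\rho=\sigma\le N^{-1/2}$.*

**Proof.** Let $\tilde M$ be the matrix of Proposition 7. Conditioning on $\tilde M$ amounts to conditioning on

$$\tilde K=K-\frac{ge^T-eg^T}{\sqrt N}.$$

The conditional density of $g$ is proportional to

$$\exp\Big(-\frac12|g|^2-\frac12\sum_{i<j}\Big(\tilde K_{ij}+\frac{g_i-g_j}{\sqrt N}\Big)^2\Big).$$

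This is a Gaussian density with inverse covariance $2I-ee^T/N$. Given $\tilde M$, the vector $q$ is therefore Gaussian with covariance at least $\sigma^2I/2$.

The largest column norm $\tilde\mu$ of $\tilde M$ satisfies

$$\tilde\mu\le1+\rho\|K\|+2(\rho/\sigma)\|q\|_\infty.$$

Since $\mathbb E\|K\|=O(\sqrt N)$, (5.1) gives $\mathbb E\tilde\mu=O(1)$.

Apply Theorem 4 conditionally on $\tilde M$, with $d=N$. Then take expectations, using the inequalities of Cauchy–Schwarz and Jensen. We obtain

$$\mathbb E|V_R(q,\tilde M)|=O\Big(\frac N\sigma\sqrt{(\mathbb ET^2)^{1/2}\,(R\,\mathbb E\tilde\mu+\sigma)}\Big)=O\Big(\frac N\sigma\sqrt{LR}\Big).$$

Proposition 7 and (2.5) complete the proof. Q.E.D.

Theorem 8 does not cover a perturbed linear program, because the zero blocks in (2.3) must remain zero. In that case we shall measure the primal and dual variables on separate scales. Assume (5.1) and let

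$$A=\bar A+\rho G,\qquad \|\bar A\|_F^2\le N, \tag{5.2}$$

where $G$ has independent standard normal entries. The bound on the Frobenius norm holds, for example, if the rows of $\bar A$ have norm at most 1.

Let $s(\tau)$ be the supremum of the sizes of the path points at level $\tau$, or zero if there are none. Define

$$\kappa=\frac1{16\ln(3N/\rho)},\qquad \lambda(s)=(1+s/R)^{\kappa},\qquad \psi(s)=(1+s/R)^{-1-\kappa}.$$

**Lemma 9.** *Under (2.3), (5.1) and (5.2), the variable $\Lambda=\int_0^T\lambda(s(\tau))\,d\tau$ has $L^2$ norm $O(L)$.*

**Proof.** Fix $\tau\ge0$, and write $b'=b+\tau e$ and $c'=c+\tau e$. The path points at this level are the optimal primal-dual pairs of the program with data $(A,b',c')$. When they exist, denote the optimal value by $\nu=c'^Tx=-b'^Ty$. Events involving $\nu$ are understood to include its existence.

Replace $A$ by $A+\varepsilon b'c'^T$. If $\varepsilon\nu<0$, substitution shows that $(x,y)/(1-\varepsilon\nu)$ is an optimal pair of the new program. Its value $\nu/(1-\varepsilon\nu)$ has the sign of $\nu$ and absolute value less than $1/|\varepsilon|$.

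Given $b$ and $c$, this replacement changes the law of $A$ by at most $|\varepsilon||b'||c'|/(2\rho)$ in total variation. The same quantity therefore bounds the conditional probability that $\varepsilon\nu\le-1$. Taking $\varepsilon=\pm t^{-1/2}$, we find

$$\Pr(|\nu|\ge\sqrt t)\le\frac{\mathbb E|b'||c'|}{\rho\sqrt t}\le\frac{N(1+\tau)^2}{\rho\sqrt t}.$$

Next, move $b'$ to $b'+re$. Suppose that the programs at $r<r'$ are both solvable and that $y'$ is dual optimal at $r'$. Then

$$\nu(r)\ge\nu(r')+(r'-r)e^Ty'.$$

Hence the values of $r$ at which $|\nu|<\sqrt t$ and some optimal $y$ has $e^Ty>t$ lie in an interval of length $2/\sqrt t$. The coefficient of $e$ in the orthogonal decomposition of $b$ is Gaussian with standard deviation $\sigma/\sqrt k$, independently of the remaining data. The event just described thus has probability at most $\sqrt N/(\sigma\sqrt t)$. The same argument applies to $e^Tx$. Altogether,

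$$\Pr(s(\tau)>2t)\le\frac{3N(1+\tau)^2}{\rho\sqrt t}.$$

It follows that $\mathbb E(1+s(\tau))^{1/4}=O(N(1+\tau)^2/\rho)$. Jensen's inequality with the exponent $16\kappa\le1$ gives

$$\|\lambda(s(\tau))\|_{L^4}=O\big((1+\tau)^{8\kappa}\big).$$

Finally, $\Pr(T\ge\tau)\le N\exp(-(\tau-1)^2/(2\sigma^2))$ for $\tau\ge1$. The inequalities of Minkowski and Hölder now yield

$$\|\Lambda\|_{L^2}=O\Big(\int_0^\infty(1+\tau)^{8\kappa}\Pr(T\ge\tau)^{1/4}\,d\tau\Big)=O(L).$$

Q.E.D.

**Theorem 10.** *Under (2.3), (5.1) and (5.2),*

$$\mathbb E\,\Pi=O\Big(N^{5/4}\sqrt{\frac{L\log(N/\rho)}{\sigma\rho}}\Big).$$

*If $\rho=\sigma\le N^{-1/2}$, this is $O\big(N^{5/4}\sqrt{\log(N/\sigma)}/\sigma\big)$. If all entries of $A$, $b$ and $c$ are independent standard normal variables, then $\mathbb E\,\Pi=O(N^{3/2}\log^{3/4}N)$.*

**Proof.** At a path point, put $n_1=1+e^Tx/R$ and $n_2=1+e^Ty/R$. At a vertex whose index $i$ belongs to the $x$-block, define

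$$(\alpha',\beta',\gamma',\delta')=(n_1\alpha,\ n_2\beta,\ n_1\gamma,\ n_2\delta).$$

If $i$ belongs to the $y$-block, exchange $n_1$ and $n_2$. Since $n_1n_2\ge1+s/R=1/(\lambda\psi)$, Lemma 2 implies

$$1\le\sqrt{\lambda|\alpha'|\cdot\psi|\delta'|}+\sqrt{\lambda|\beta'|\cdot\psi|\gamma'|}. \tag{5.3}$$

For $S\ne\emptyset$, we use the weighted lengths

$$\ell_S=\int_{E_S\cap\{\tau>0\}}\lambda(s)\,|d\tau|,\qquad \ell_S'=\int_{E_S}\psi(s)\,|ds|.$$

By Lemma 1,

$$\sum_S\ell_S\le\Lambda,\qquad \sum_S\ell_S'\le R/\kappa. \tag{5.4}$$

We apply Lemma 3 with $\omega=(A,b,c)$. Write $e_S=(f,f')$ and $g=(g_c,g_b)$ according to the two blocks.

*The slack variables.* Take the constant field

$$F_S=\big((f'e^T-ef^T)/R,\ \ f'-e,\ \ f-e\big).$$

For $z$ supported in $S$, passing to the data $\omega+\varepsilon F_S$ lowers $u$ by $\varepsilon n_2(e-f)$ and lowers $v$ by $\varepsilon n_1(e-f')$. The new edge is therefore the part of $E_S$ on which $u_i>\varepsilon n_2$ and $v_i>\varepsilon n_1$ at the indices outside $S$.

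At each vertex of $V_\infty$, the weighted lengths lost are $\varepsilon\lambda|\beta'|+o(\varepsilon)$ and $\varepsilon\psi|\delta'|+o(\varepsilon)$. No length is gained, so we may take $C=0$. Moreover,

$$|F_S^*|\le\frac{\|g\|_1}{\sigma}+\frac{\|Ge\|_1+\|G^Te\|_1}{\sqrt N\sigma}.$$

Consequently,

$$\big\|\max_S|F_S^*|\big\|_{L^2}=O(N/\sigma). \tag{5.5}$$

*The variables $x$.* Let $r=e^Tf$ and $W=(fe^T-rI)/R$, so that $e^TW=0$. Take

$$F_S=(AW,\ Af,\ W^Tc).$$

Let $\varepsilon<R/N$. Given a point $(\tau,\hat x,y)$ on the edge $E_S$ for the data $\omega+\varepsilon F_S$, with slacks $(\hat u,\hat v)$, put

$$x=(I+\varepsilon W)\hat x+\varepsilon f=(1-\varepsilon r/R)\hat x+\varepsilon(1+e^T\hat x/R)f.$$

The slacks of $(\tau,x,y)$ for the data $\omega$ satisfy $v=\hat v$ and $(I+\varepsilon W^T)u=\hat u$. The matrix $I+\varepsilon W^T$ is invertible and $f^T\hat u=0$, so $u=\hat u/(1-\varepsilon r/R)$. We thus have an affine injection of the new edge into the old one.

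This injection preserves $\tau$ and raises $s$ by $\varepsilon r$. On its image, $x_i>\varepsilon(n_1-\varepsilon r/R)$ whenever $f_i=1$. At each vertex of $V_\infty$ with index in the $x$-block, the image therefore misses a piece of weighted lengths $\varepsilon\lambda|\alpha'|+o(\varepsilon)$ and $\varepsilon\psi|\gamma'|+o(\varepsilon)$.

The weights on the new edge satisfy

$$\lambda(s-\varepsilon r)\le\lambda(s),\qquad \psi(s-\varepsilon r)\le(1+3\varepsilon N/R)\psi(s).$$

By (5.4), Lemma 3 applies to $\ell_S$ with $C=0$ and to $\ell_S'$ with $C=3N/\kappa$.

We claim that (5.5) holds for these fields too. Direct calculation, with $\langle\cdot,\cdot\rangle$ the entrywise inner product, gives

$$\begin{aligned}F_S^*={}&\frac{(Ge)^TAf-r\langle G,\bar A\rangle}{\sqrt N\sigma}+\frac{r\,(kl-\|G\|_F^2-k+l-1)}{R}\\&+\frac{g_b^TAf}{\sigma}+\frac{(e^Tg_c)(f^Tc)-r\,g_c^Tc}{\sigma R}.\end{aligned}$$

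Uniformly in $S$, we have

$$\begin{aligned}|(Ge)^TAf|&\le\|\bar A^TGe\|_1+\rho N\|G\|^2,\\ |g_b^TAf|&\le\|\bar A^Tg_b\|_1+\rho\sqrt N\,|g_b|\,\|G\|.\end{aligned}$$

The column norms of $\bar A$ sum to at most $N$, and $\|G\|$ has $L^4$ norm $O(\sqrt N)$. The two right sides thus have $L^2$ norms $O(N^{3/2})$ and $O(N)$. The variables

$$\langle G,\bar A\rangle,\qquad kl-\|G\|_F^2,\qquad (e^Tg_c)\|c\|_1,\qquad g_c^Tc$$

have $L^2$ norms $O(\sqrt N)$, $O(N)$, $O(N^{3/2})$ and $O(\sqrt N+\sigma N)$, respectively. Since $r\le N$ and $R\ge\max\{\sqrt N,N\sigma\}$, the claim follows.

*The variables $y$.* The preceding argument applies after exchanging $(x,c,A)$ with $(y,b,-A^T)$.

Lemmas 3 and 9, together with (5.4) and (5.5), now give

$$\mathbb E\sum_{V_\infty}\lambda(|\alpha'|+|\beta'|)=O\Big(\frac{NL}{\sigma}\Big),\qquad \mathbb E\sum_{V_\infty}\psi(|\gamma'|+|\delta'|)=O\Big(\frac{NR}{\sigma\kappa}\Big).$$

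Summing (5.3) and applying the Cauchy–Schwarz inequality, we obtain

$$\mathbb E|V_\infty|=O\Big(\frac N\sigma\sqrt{LR/\kappa}\Big).$$

With (2.5), this is the stated bound. For the last assertion, divide $A$ by $\sqrt N$, which does not change the pivots, and take $\sigma=1$ and $\rho=N^{-1/2}$. Q.E.D.

## 6. CONCLUSION

Under the normalizations and Gaussian perturbations of Section 5, Lemke's algorithm has polynomial smoothed complexity on monotone problems, and so does the self-dual simplex method on linear programs. For the transshipment model, Gaussian costs alone suffice on instances with polynomially bounded total shipment. The sparsity of the trade pattern noted in [15] is what puts regions in place of routes in the leading factor.

Some questions remain open. We do not know whether the exponents of $N$ and $\sigma$ are optimal. For a convex quadratic program whose Hessian and zero block are left unperturbed, we have only the bound of Theorem 4, which involves the size of the solution. Finally, our results concern a single run of the pivoting algorithm. They do not bound the pivots over all sweeps of the hybrid method of [15], because the constant vectors of its later subproblems depend nonlinearly on the random costs.

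## REFERENCES

[1] I. Adler and N. Megiddo, "A Simplex Algorithm Whose Average Number of Steps Is Bounded between Two Quadratic Functions of the Smaller Dimension," *Journal of the ACM* 32 (1985) pp. 871–895.

[2] E. Bach, A. E. Black, S. Huiberts and S. Kafer, "Beyond Smoothed Analysis: Analyzing the Simplex Method by-the-book," arXiv:2510.21613.

[3] E. Bach and S. Huiberts, "Optimal Smoothed Analysis of the Simplex Method," *Proceedings of FOCS* (2025).

[4] X. Chen, X. Deng and S.-H. Teng, "Settling the Complexity of Computing Two-Player Nash Equilibria," *Journal of the ACM* 56 (2009).

[5] R. W. Cottle, J. S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).

[6] D. Dadush and N. Hähnle, "On the Shadow Simplex Method for Curved Polyhedra," *Discrete and Computational Geometry* 56 (2016) pp. 882–909.

[7] D. Dadush and S. Huiberts, "A Friendly Smoothed Analysis of the Simplex Method," arXiv:1711.05667.

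[8] G. B. Dantzig, *Linear Programming and Extensions*, Princeton University Press (1963).

[9] Y. Fathi, "Computational Complexity of LCPs Associated with Positive Definite Symmetric Matrices," *Mathematical Programming* 17 (1979) pp. 335–344.

[10] S. Huiberts, Y. T. Lee and X. Zhang, "Upper and Lower Bounds on the Smoothed Complexity of the Simplex Method," *Proceedings of STOC* (2023).

[11] J. A. Kelner and D. A. Spielman, "A Randomized Polynomial-Time Simplex Algorithm for Linear Programming," *Proceedings of STOC* (2006).

[12] C. E. Lemke, "Bimatrix Equilibrium Points and Mathematical Programming," *Management Science* 11 (1965) pp. 681–689.

[13] N. Megiddo, "Improved Asymptotic Analysis of the Average Number of Steps Performed by the Self-Dual Simplex Algorithm," *Mathematical Programming* 35 (1986) pp. 140–172.

[14] K. G. Murty, "Computational Complexity of Complementary Pivot Methods," *Mathematical Programming Study* 7 (1978) pp. 61–73.

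[15] J. S. Pang, "A Hybrid Method for the Solution of Some Multi-Commodity Spatial Equilibrium Problems," MSRR #450, Carnegie-Mellon University (1979).

[16] J. S. Pang and P. Lee, "A Parametric Linear Complementarity Technique for the Computation of Equilibrium Prices in a Single Commodity Spatial Model," MSRR #427, Carnegie-Mellon University (1978).

[17] S. Smale, "On the Average Number of Steps of the Simplex Method of Linear Programming," *Mathematical Programming* 27 (1983) pp. 241–262.

[18] D. A. Spielman and S.-H. Teng, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," *Journal of the ACM* 51 (2004) pp. 385–463.

[19] N. Ta-Shma, "A Simple Proof of the Isolation Lemma," *Electronic Colloquium on Computational Complexity* (2015).

[20] M. J. Todd, "Polynomial Expected Behavior of a Pivoting Algorithm for Linear Complementarity and Linear Programming Problems," *Mathematical Programming* 35 (1986) pp. 173–192.
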